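\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\En}{\mathbb{E}_n}
\newcommand{\T}{\top}
\newcommand{\loss}{\mathcal{R}}
\newcommand{\pvec}{\boldsymbol{\theta}}
\newcommand{\phat}{\widehat{\pvec}}
\newcommand{\pbar}{\overline{\pvec}}
\newcommand{\pbest}{\pvec^{\star}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bg}{\boldsymbol{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Spline Models of Spatial Counts:\\ Out-of-Sample Guarantees Beyond the Square-Root Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Event counts across space can be predicted by an $\ell_1$-regularized Poisson model with a cubic b-spline basis. Osama, Zachariah and Stoica showed that its excess Kullback--Leibler divergence is of order $n^{-\gamma}$ for any $\gamma<1/2$, even under misspecification. We prove that the same criterion competes with every model in the class for all $\gamma<2/3$ on an arbitrary partition of space, and for all $\gamma<8/9$ on a fine partition. The bounds hold in every dimension, have leading constant one, and are linear in the norm of the competing model. They need no lower bound on the intensity and no eigenvalue condition. Worst-case examples show that neither exponent can be increased.
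\end{abstract}

\section{Introduction}

Spatial point patterns are often summarized by counts over regions and predicted by a Poisson model whose log-mean is a sum of local basis functions. Osama, Zachariah and Stoica \cite{ozs} place a cubic b-spline at each region and fit the coefficients to $n$ samples, using a weighted $\ell_1$ penalty of strength $n^{-\gamma}$. Their main theorem bounds the excess divergence by $2n^{-\gamma}$ times the weighted norm of the optimal model. It allows any distribution of bounded counts, but it requires $\gamma<1/2$.

That restriction appears whenever the penalty must dominate all of the noise \cite{zhuang,ivanoff}. Faster rates are known under restricted eigenvalue conditions \cite{ivanoff}, but these degenerate when neighbouring splines are nearly collinear. For least squares, collinearity is known to permit smaller penalties and better rates \cite{vdgl,dhl}. In particular, cubic splines with a variation penalty attain the rate $n^{-8/9}$ \cite{mammen}, and tensor-product versions keep this exponent in higher dimensions \cite{vdl}. For likelihood losses, the closest results are those of van de Geer \cite{vdg07,vdg20} and Sadhanala et al.\ \cite{sadhanala}. Their fast rates involve a lower bound on the curvature of the loss, and without one the rate proved in \cite{sadhanala} is at best $n^{-1/2}$.

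The curvature of the Poisson loss equals the modeled mean, which can be exponentially small in the norm of the coefficients. The noise is instead governed by the true mean. Under misspecification the two need not be comparable, and with general covariates the resulting exponential factors can be unavoidable for predictors inside the model \cite{hazan,marsden}.

We show that for the spline model the optimality conditions of the regularized risk supply the missing curvature. This leads to the following results for the criterion of \cite{ozs}:
\begin{itemize}
\item on every partition, it satisfies an oracle inequality with leading constant one and no curvature factor for all $\gamma<2/3$, and this can fail for each $\gamma\in(2/3,1)$;
\item on fine partitions, its excess divergence relative to models of norm $B$ is $B^{2/9}n^{-8/9}$ up to logarithms, over a polynomial range of $B$, and no estimator does better;
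\item relative to the optimal model alone, which is the comparison stated in \cite{ozs}, the latter rate holds on every partition;
\item the counts may be unbounded and dependent, and the observed regions may form any pattern.
\end{itemize}
The exponent $8/9$ is classical. What is new, to our knowledge, is that it survives an arbitrary misspecification of the mean with no curvature assumption, and that the threshold for general partitions is exactly $2/3$.

\emph{Notations:} We write $\En[a]=n^{-1}\sum_{i=1}^n a_i$, $\odot$ for the entrywise product, and $\psi(t)=e^t-1-t$. The order $\preceq$ is the semidefinite order, and $\|\sigma\|$ is the total variation of a measure $\sigma$. Distances in $\mathbb{R}^d$ are taken in the maximum norm. The positive constants $c$ and $C$ may change from line to line.

\section{Problem formulation}

A domain in $\mathbb{R}^d$ is divided into $R$ regions with distinct centres $c_1,\dots,c_R$. The data are $n\ge3$ pairs $(r_i,y_i)$, each consisting of a region index and a count. All probabilities are conditional on $\br=(r_1,\dots,r_n)$, in which regions may be repeated or missing. The mean $\mu_i=\E[y|r_i]$ of $y_i$ is an unknown function of the region. We assume that, for some $Y\ge1$,
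\begin{equation}\label{eq:noise}
\En[\mu]\le Y,\qquad
\ln\E\exp\Big(\sum_{i=1}^n t_i(y_i-\mu_i)\Big)\le Y\sum_{i=1}^n\mu_it_i^2
\quad\text{whenever }\max_i|t_i|\le 1/Y .
\end{equation}
The setting of \cite{ozs}, with independent counts in $\{0,\dots,Y\}$, is a special case. Indeed $\psi(u)\le u^2$ for $|u|\le1$, so $\ln\E e^{t(y-\mu)}\le\E\psi(ty)\le Y\mu t^2$. The exponential bound in \eqref{eq:noise} also holds for independent Poisson counts. Applying the same inequality to each cluster shows that it holds for the counts in distinct regions of a Poisson cluster process with at most $Y$ points per cluster.

As in \cite{ozs}, the out-of-sample accuracy of a model $p_{\pvec}$ is its divergence on new counts drawn at $\br$,
\[
\loss(\pvec)=\frac1n\E_{\by|\br}\Big[\ln\frac{p(\by|\br)}{p_{\pvec}(\by|\br)}\Big].
\]
We want the learned model to be nearly as accurate as every model of moderate norm, whatever the true mean is.

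\section{Inference method}

We first recall the model and the criterion of \cite{ozs}, and then state and prove the guarantee.

\subsection{Spatial model}

Let $h(t)=(1-|t|)_+$, and let $\nabla_s$ be the central fourth difference with step $s$, whose coefficients are $(1,-4,6,-4,1)$. The cubic b-spline is
\[
\beta=h*h=\tfrac16\nabla_1\,t_+^3 .
\]
It is even, is supported on $[-2,2]$, and has a Lipschitz second derivative. Also $\beta(0)=2/3$, $\beta(1)=1/6$ and $\beta'(1)=-1/2$. The multivariate spline is not specified in \cite{ozs}, and we use the tensor product $K(x)=\prod_{l=1}^d\beta(x_l)$. The knot spacing is our unit of length, and $H$ is an integer such that all centres lie in $[0,H)^d$ after a translation. Thus $H$ measures the domain against the spline support and does not grow when the partition is refined.

Under $p_{\pvec}$ the counts are independent and Poisson with means $\exp(\bphi_i^\T\pvec)$, where
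\[
\bphi_i=\big(K(c_{r_i}-c_k)\big)_{k=1}^R,\qquad \pvec\in\mathbb{R}^R .
\]
Hence $\loss(\pvec)=\En[\exp(\bphi^\T\pvec)-\mu\,\bphi^\T\pvec]$ plus a constant.

Write $h_d(x)=\prod_l h(x_l)$. Every finite signed measure $\sigma$ satisfies
\begin{equation}\label{eq:pd}
\int (K*\sigma)\,d\sigma=\|h_d*\sigma\|_{L^2}^2 .
\end{equation}
This vanishes only for $\sigma=0$, because the Fourier transform of $h_d$ is nonzero almost everywhere. The matrix $[K(c_r-c_k)]$ is therefore invertible. It follows that a minimizer $\pbest$ of $\loss$ exists exactly when all $\mu_i>0$, and that it then reproduces every $\mu_i$. If the true mean is rough, the norm of $\pbest$ is very large and a bound in terms of $\pbest$ says little. For this reason we compare with every $\pvec$. The proof in \cite{ozs} also gives such a comparison when $\gamma<1/2$.

\subsection{Regularized learning criterion}

The learned model is any
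\begin{equation}\label{eq:criterion}
\phat\in\argmin_{\pvec}\;-n^{-1}\ln p_{\pvec}(\by|\br)+n^{-\gamma}\|\bw\odot\pvec\|_1 .
\end{equation}
The weights may depend on $\br$ and satisfy $0<w_o\le w_k\le1$. This covers the choice $w_k=\sqrt{\En[\phi_k^2]}$ of \cite{ozs} whenever those weights are positive, which their theorem needs too.

Call the partition \emph{$(Q,\eta)$-fine} if $Q$ is a product of $d$ compact intervals of positive length that contains the centres of the observed regions, $\eta>0$, and every point within distance $\eta$ of $Q$ is within distance $n^{-1/3}$ of some centre. An example is a square or hexagonal lattice on a box, with cells of diameter at most $n^{-1/3}$ and no data in a boundary strip of any fixed width.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:noise}. Let $\gamma,\delta\in(0,1)$ and $L=\ln(2(n+R)/\delta)$. With probability at least $1-\delta$,
\begin{equation}\label{eq:main}
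\boxed{\;\loss(\phat)\le\loss(\pvec)+\tfrac32\,n^{-\gamma}\|\bw\odot\pvec\|_1+C\,L^{2d}\,w_o^{-2/7}\,n^{-(8-2\gamma)/7}\;}
\end{equation}
holds in each of the following cases:
\begin{enumerate}
\item[(a)] for all $\pvec\in\mathbb{R}^R$, on any partition, if $w_o^2\,n^{1-3\gamma/2}\ge CL$;
\item[(b)] for all $\pvec\in\mathbb{R}^R$, on a $(Q,\eta)$-fine partition, if $w_o^2\,n^{1-16\gamma/15}\ge CL^{2d}$;
\item[(c)] for a given minimizer $\pvec=\pbest$ of $\loss$, on any partition, if $w_o\,n^{1-\gamma}\ge CL$.
\end{enumerate}
The constant $C$ depends only on $d$, $H$ and $Y$, and in case (b) also on $Q$ and $\eta$.
\end{theorem}

To interpret the theorem, fix $w_o$ and let $R$ grow polynomially in $n$. For large $n$ the three conditions amount to $\gamma<2/3$, $\gamma<15/16$ and $\gamma<1$. When $\gamma<8/9$, the last term of \eqref{eq:main} is $o(n^{-\gamma})$, even for $\delta=\exp(-n^{\epsilon})$ with a small $\epsilon>0$. So if $\|\bw\odot\pbest\|_1$ is bounded away from zero, the inequality of \cite{ozs},
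\[
\loss(\phat)\le\loss(\pbest)+2n^{-\gamma}\|\bw\odot\pbest\|_1,
\]
extends for large $n$ from $\gamma<1/2$ to $\gamma<8/9$. Cases (a) and (b) go further, since the competing model need not resemble the true mean.

For models with $\|\bw\odot\pvec\|_1\le B$, the choice $n^{-\gamma}=B^{-7/9}n^{-8/9}$ gives
\begin{equation}\label{eq:rate}
\loss(\phat)-\loss(\pvec)\le C L^{2d}\,w_o^{-2/7}B^{2/9}n^{-8/9}.
\end{equation}
For $L=O(\ln n)$, this choice is allowed when $1\le B\le n^{1/16-\epsilon}$ in case (b) and when $1\le B\le n^{1/7-\epsilon}$ in case (c). Any partition can be made fine by adding a grid of $O(n^{d/3})$ centres over a slightly larger box, treated as regions with no data and weight one. The enlarged class contains the original one, so after this step \eqref{eq:rate} is available for every domain.

Two qualifications apply. The bound of \cite{ozs} has no remainder term and does not involve $H$. Ours depends on $H$, because the gain comes from the overlap of the splines.

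\subsubsection{Proof of theorem}

The proof rests on three lemmas, which are proved in the Appendix. Put $\rho=n^{-\gamma}$ and $f(\pvec)=\|\bw\odot\pvec\|_1$.

In cases (a) and (b), let $\pbar$ minimize $\loss+\frac32\rho f$. Both $\pbar$ and $\phat$ exist, since the losses are bounded below and $f$ is a norm. In case (c), let $\pbar=\pbest$. Define the nonrandom quantities
\[
\nu_i=\exp(\bphi_i^\T\pbar),\qquad
\sigma=\frac1n\sum_{i=1}^n(\mu_i-\nu_i)\,\delta_{c_{r_i}},\qquad U=K*\sigma,
\]
where $\delta_x$ is a unit mass at $x$. The $k$th partial derivative of $\loss$ at $\pbar$ is $-U(c_k)$, so optimality gives
\begin{equation}\label{eq:kkt}
|U(c_k)|\le2\rho,\qquad k=1,\dots,R .
\end{equation}
Divide $[0,H)^d$ into unit cubes, and choose a centre $c_k$ in each cube that has one. On that cube $K(\cdot-c_k)\ge6^{-d}$, while $\En[\nu\phi_k]\le Y+2$ by \eqref{eq:kkt}. Hence
\[
\En[\nu]\le C_0:=(6H)^d(Y+2),\qquad \|\sigma\|\le2C_0 .
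\]

The first lemma bounds the effective dimension of the basis, in the sense of \cite{caponnetto}, under any weighting of the data.

\begin{lemma}\label{lem:factor}
There are a linear map $A:\mathbb{R}^R\to\ell^2$ and vectors $b_i\in\ell^2$ such that $\bphi_i=A^\T b_i$, $\|b_i\|\le1$, and the diagonal entries of $\Gamma=A^\T A+I$ are at most a constant $C_1$. Moreover, if $m_i\ge0$, $\En[m]\le C_0$ and $\tau\ge1/n$, then $G_m=\En[m\,bb^\T]$ satisfies
\[
\tr\big[G_m(G_m+\tau I)^{-1}\big]\le N:=C\,\tau^{-1/7}L^{(9d-7)/7}.
\]
\end{lemma}

From now on we take
\begin{equation}\label{eq:tau}
\tau=\frac{n\rho^2w_o^2}{512\,C_1YL}.
\end{equation}
Each of the conditions (a)--(c) implies $w_on^{1-\gamma}\ge CL$, and so $n\tau\ge144\,YL$.

Write $\Sigma_m=\En[m\,\bphi\bphi^\T]=A^\T G_mA$. The noise is controlled by $\Sigma_\mu$, whereas the Hessian of $\loss$ at $\pbar$ is $\Sigma_\nu$. The ratios $\mu_i/\nu_i$ can be very large. The main step is to show that \eqref{eq:kkt} makes the two matrices comparable nonetheless.

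\begin{lemma}\label{lem:curv}
In each of the cases (a)--(c) there is a nonrandom matrix $D\succeq\tau\Gamma$ with
\[
\Sigma_\mu\preceq\Sigma_\nu+D,\qquad \max_k D_{kk}\le8C_1\tau .
\]
\end{lemma}

This lets us split the noise vector $\bg=\En[(y-\mu)\bphi]$ into a part absorbed by the curvature and a part absorbed by the penalty. For least squares, a splitting of this kind is obtained by orthogonal projection in \cite{dhl}.

\begin{lemma}\label{lem:split}
With probability at least $1-\delta$ there are $v\in\mathbb{R}^n$ and $z\in\mathbb{R}^R$ such that
\[
\bg=\En[\nu v\bphi]+z,\qquad \|v\|_\infty\le\tfrac16,\qquad \|z\|_\infty\le\tfrac14\rho w_o,\qquad V:=\En[\nu v^2]\le\frac{4YLN}{n}.
\]
\end{lemma}

We work on this event. Let $X=\loss(\phat)-\loss(\pbar)$, $\Delta_i=\bphi_i^\T(\phat-\pbar)$ and $\Psi=\En[\nu\psi(\Delta)]$. Up to a term free of $\pvec$, the criterion \eqref{eq:criterion} equals $\loss(\pvec)-\bg^\T\pvec+\rho f(\pvec)$. Therefore
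\[
X\le\En[\nu v\Delta]+z^\T(\phat-\pbar)+\rho f(\pbar)-\rho f(\phat).
\]
For $|s|\le1$ we have $\sup_t\{st-\psi(t)\}=(1+s)\ln(1+s)-s\le s^2$. Taking $s=6v_i$ gives $v_i\Delta_i\le\frac16\psi(\Delta_i)+6v_i^2$. Together with the bound on $z$, this yields
\begin{equation}\label{eq:basic}
X\le\tfrac16\Psi+6V+\tfrac54\rho f(\pbar)-\tfrac34\rho f(\phat).
\end{equation}
Direct calculation shows that $\Psi=X-\partial_{\pvec}\loss(\pbar)^\T(\phat-\pbar)$. The vector $-\partial_{\pvec}\loss(\pbar)$ is a subgradient of $\frac32\rho f$ at $\pbar$ in cases (a) and (b), and it is zero in case (c). In all cases, $\Psi\le X+\frac32\rho f(\phat)$. Substituting in \eqref{eq:basic} gives $\frac56X\le6V+\frac54\rho f(\pbar)$, and so
\[
\loss(\phat)\le\loss(\pbar)+\tfrac32\rho f(\pbar)+8V .
\]
In cases (a) and (b), the definition of $\pbar$ lets us replace it on the right by any $\pvec$. Finally, \eqref{eq:tau} gives
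\[
V\le C\,L^{(9d+1)/7}\,w_o^{-2/7}\,n^{-(8-2\gamma)/7},
\]
and $(9d+1)/7\le2d$. This proves Theorem~\ref{thm:main}. \qed

\section{Worst-case examples}

We now show that the exponents $8/9$ and $2/3$ are sharp. Both examples have independent counts bounded by $Y=2$, so they lie within the setting of \cite{ozs}.

\subsection{Fine partitions}

\begin{theorem}\label{thm:minimax}
There are $c>0$ and $n_0$, depending only on $d$, such that the following holds. For $n\ge n_0$ and $1\le B\le n^4$, there exist a $([\frac12,\frac32]^d,\frac12)$-fine partition with $H=3$ and a vector $\br$ with this property: for every estimator $\widetilde{\pvec}$, some distribution of independent counts in $\{0,2\}$ has an optimal model with $\|\pbest\|_1\le B$, and
\[
\Pr\big\{\loss(\widetilde{\pvec})\ge\loss(\pbest)+cB^{2/9}n^{-8/9}\big\}\ge\tfrac14 .
\]
\end{theorem}

Thus \eqref{eq:rate} is optimal in $n$ and $B$ up to logarithms, among all Poisson predictors.

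\begin{proof}
We use Assouad's hypercube method \cite{tsybakov}. Let $M=\lfloor c_0(B^2n)^{1/9}\rfloor$ for a small $c_0=c_0(d)$, so that $1\le M\le n$. Put $s=1/(4M)$ and $a=\frac1{10}\sqrt{M/n}$. The centres are the points of $(s/k)\mathbb{Z}^d\cap[0,2]^d$, where $k$ is an integer with $s/k\le n^{-1/3}$. We observe the $M$ regions centred at $(1+2sj,1,\dots,1)$, $0\le j<M$, each between $n/(2M)$ and $2n/M$ times. In region $j$ the counts lie in $\{0,2\}$ and have mean $e^{a\xi_j}$, with unknown signs $\xi_j$.

Since differences commute, $\nabla_s\beta=s^3\nabla_1[\beta(\cdot/s)]$. This equals $6s^3\beta(t/s)$ for $|t|<1/2$. So five basis functions, with coefficients of total size $16$, give the value $4s^3(2/3)^{d-1}$ at one observed centre and zero at the others. For every sign vector there is therefore an optimal model with $\|\pbest\|_1\le CM^4a\le B$.

Draw the signs independently and uniformly. The divergence between the two possible laws of one count is at most $5a^2$, so that between the two laws of the data in a region is at most $1/10$. By Pinsker's inequality, their total variation distance is below $1/4$. Any guess of $\xi_j$ is thus wrong with probability at least $3/8$. Consequently, with probability at least $1/4$, at least $M/6$ guesses are wrong, and the same is true for some fixed sign vector.

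Use the signs of the fitted log-means as guesses. Each wrong guess contributes at least $ca^2/M$ to
\[
\loss(\widetilde{\pvec})-\loss(\pbest)=\En\big[\mu\,\psi(\bphi^\T\widetilde{\pvec}-\ln\mu)\big].
\]
The total is then at least $ca^2\ge cB^{2/9}n^{-8/9}$.
\end{proof}

\subsection{Arbitrary partitions}

\begin{theorem}\label{thm:three}
Let $d=1$ and $\gamma\in(2/3,1)$. For all large $n$ there exist a domain made of three intervals of equal length with $H=2$, a vector $\br$, independent counts in $\{0,1,2\}$, and a model with $\|\pvec^\circ\|_1=4\ln n$, such that for any weights in $[\frac1{10},1]$,
\[
\Pr\big\{\loss(\phat)\ge\loss(\pvec^\circ)+n^{-2/3}\big\}\ge\tfrac14 .
\]
\end{theorem}

For fixed $\delta$, the last two terms of \eqref{eq:main} at $\pvec^\circ$ are $o(n^{-2/3})$. Hence case (a) does not extend beyond $2/3$, and case (b) needs some condition on the partition. In this example the weights of \cite{ozs} lie in $[\frac1{10},1]$ for large $n$.

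\begin{proof}
Choose $b\in(\gamma/2,\,2\gamma-1)$, so that $1/3<b<1$. Take an integer $n_3\sim n^{1-b}$ with $n-n_3$ even, and set
\[
q=n_3/n,\qquad p=(1-q)/2,\qquad \ell=5q/(16p)\asymp n^{-b}.
\]
The three regions have length $2\ell$ and centres $-\ell$, $\ell$ and $1$. They are observed $pn$, $pn$ and $qn$ times. The counts equal $2$ in the first region and $0$ in the second, and they are fair Bernoulli variables in the third.

Let $F=(F_1,F_2,F_3)$ be the log-means under $\pvec$. With $a=\ln(1+\ell/5)$, the divergence equals a constant plus
\[
\loss_0(\pvec)=pe^a\big[\psi(F_1-a)+\psi(F_2-a)\big]+qe^{F_3}-\omega^\T F,
\qquad \omega=p\,\big(1-\tfrac\ell5,\;-1-\tfrac\ell5,\;\tfrac{8\ell}5\big).
\]
By Taylor expansion,
\[
\sum_j\omega_j\beta(x-c_j)=p\ell\big[2\beta'(x)-\tfrac25\beta(x)+\tfrac85\beta(x-1)\big]+O(\ell^2).
\]
The bracket is Lipschitz and vanishes at $x=0$ and $x=1$. The sum is therefore $O(\ell^2)$ at all three centres, which gives
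\begin{equation}\label{eq:null}
|\omega^\T F|\le C\ell^2\|\pvec\|_1\quad\text{for all }\pvec .
\end{equation}
The model $\pvec_t=\frac t5(1,1,-8)$ has norm $2t$. Its log-means satisfy $F_1,F_2=O(\ell t)$ and $F_3=-t+O(\ell t)$. Hence
\begin{equation}\label{eq:path}
\loss_0(\pvec_t)\le C\ell^2t^2+1/n,\qquad 2\ln n\le t\le1/\ell .
\end{equation}
We take $\pvec^\circ=\pvec_{2\ln n}$.

Up to a constant, the criterion equals $\loss_0(\pvec)+\zeta F_3+\rho f(\pvec)$, where $\zeta=n^{-1}\sum_{i:r_i=3}(\frac12-y_i)$. By the central limit theorem, the event $\sqrt{n_3}/(8n)\le\zeta\le\sqrt{n_3}/n$ has probability at least $1/4$ for large $n$. On this event, each of the ratios $\ell^2/\rho$, $\rho/\zeta$ and $\zeta/\ell$ tends to zero polynomially.

Apply \eqref{eq:path} with $t$ a small constant multiple of $\zeta/\ell^2$. The minimum of the criterion is then at most
\[
C\ell^2t^2+1/n-\zeta t/2+2\rho t\le-c\zeta^2/\ell^2 .
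\]
Now let $F$ refer to $\phat$, and put $T=-F_3$. By \eqref{eq:null}, the criterion at $\phat$ is at least $-\zeta T+\rho\|\phat\|_1/20$. It follows that
\[
T\ge c\zeta/\ell^2,\qquad |\omega^\T F|\le C(\ell^2/\rho)\,\zeta T=o(\zeta T).
\]
Since $\omega_3\asymp\ell$ and $\zeta=o(\ell)$, the second relation forces $\max(|F_1|,|F_2|)\ge c\ell T$. As $T\to\infty$ and $a=O(\ell)$, the same bound holds for $\max_{j\le2}|F_j-a|$. Using $\psi(u)\ge c\min(u^2,|u|)$, we obtain
\[
\loss_0(\phat)\ge cT\min(\ell^2T,\ell)-o(\zeta T)\ge c\,\zeta T\ge c\,n^{b-1}.
\]
On the other hand, $\loss_0(\pvec^\circ)\le Cn^{-2b}\ln^2n+1/n$. The claim follows from $b>1/3$.
\end{proof}

\section{Conclusion}

The regularized spline model of Osama, Zachariah and Stoica keeps its out-of-sample guarantee at penalty levels far below $n^{-1/2}$. Under arbitrary misspecification, the guarantee extends to $\gamma<2/3$ on every partition, and it reaches the minimax rate $n^{-8/9}$, up to logarithms, on fine partitions. Both exponents are sharp. We have not optimized the logarithmic factors or the dependence on $H$. We also do not know whether the limit $15/16$ in case (b), which restricts only the range of $B$ in \eqref{eq:rate}, can be raised.

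\section*{Appendix}

\subsection*{Spatial basis: proof of Lemma~\ref{lem:factor}}

We use a hierarchical expansion, as for sparse grids \cite{bungartz}. First let $d=1$ and $u=\beta(\cdot-c_k)$. At level $j\ge0$, divide $[0,H)$ into intervals $I=[t,t+2^{-j})$. On each of them, let $u_j$ be the cubic Taylor polynomial of $u$ at $t$, with derivatives taken from the right. Put $u_{-1}=0$.

We have $|u-u_j|\le C8^{-j}$, and $u_j=u$ on every interval whose interior contains none of the five knots of $u$. Thus $u_j-u_{j-1}$ is a cubic on each interval of level $j$, is bounded by $C8^{-j}$, and vanishes on all but at most ten of them. Define
\[
b_{I,e}(x)=\tfrac13(1+j)\,8^{-j}\,\big(2^j(x-t)\big)^e\,\mathbf 1_I(x),\qquad e=0,1,2,3 .
\]
The vector $b(x)$ of all these functions satisfies $\|b(x)\|^2\le\frac49\sum_j(1+j)^264^{-j}\le1$. Expanding $u=\sum_j(u_j-u_{j-1})$ gives $u(x)=\langle a_k,b(x)\rangle$. At level $j$, the vector $a_k$ has at most $40$ nonzero entries, each of size at most $C/(1+j)$. So $\|a_k\|\le C$.

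In dimension $d$, take tensor products of these vectors. Let $A$ have columns $a_k$, and put $b_i=b(c_{r_i})$. This proves the first assertion.

The coordinates are now grouped by levels $(j_1,\dots,j_d)$. There are at most $(1+s)^{d-1}$ levels with sum $s$. Each has $(4H)^d2^s$ coordinates, over which the diagonal entries of $G=G_m$ add up to at most $C_0(1+s)^{2d}64^{-s}$. A positive definite operator $M$ satisfies $(M^{-1})_{\alpha\alpha}\ge1/M_{\alpha\alpha}$. Applying this to $M=G+\tau I$ gives
\[
\tr\big[G(G+\tau I)^{-1}\big]\le\sum_\alpha\frac{G_{\alpha\alpha}}{G_{\alpha\alpha}+\tau}
\le C\sum_{s\ge0}(1+s)^{d-1}\min\Big\{2^s,\frac{(1+s)^{2d}}{64^{s}\,\tau}\Big\}.
\]
For $\tau\ge1$ this is at most $C/\tau$, which suffices. For $1/n\le\tau<1$, split the sum at the least integer $s_0$ with $2^{7s_0}\ge L^{2d}/\tau$. Since $1+s_0\le CL$, both parts are at most $CL^{d-1}2^{s_0}\le C\tau^{-1/7}L^{(9d-7)/7}$. \qed

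\subsection*{Products of splines}

Case (b) of Lemma~\ref{lem:curv} uses the fact that a product of two splines is a superposition of nearby splines.

\begin{lemma}\label{lem:product}
Let $J$ be a compact interval of positive length, and let $J'=J+[-\eta/2,\eta/2]$. For all $t,t'\in\mathbb{R}$ there is a signed measure $m$ on $J'$ such that $\|m\|\le C(J,\eta)$ and $\beta(\cdot-t)\beta(\cdot-t')=\beta*m$ on $J$.
\end{lemma}

\begin{proof}
The product $u$ is a $C^2$ piecewise polynomial with at most ten knots. Its distributional fourth derivative is a measure with $\|u''''\|\le C$. For any measure $m$ we have $(\beta*m)''''=\nabla_1m$.

Consider the equation $\nabla_1m_1=u''''$ on the interior $J^\circ$ of $J$, for a measure $m_1$ carried by $J^\circ$. Split $[0,1)$ into finitely many Borel sets on which $\{j\in\mathbb{Z}:x+j\in J^\circ\}$ does not depend on $x$. Over the integer translates of each set, the equation is a finite linear system. Its matrix is Toeplitz with symbol $(2-2\cos\vartheta)^2$, and so is positive definite. A solution with $\|m_1\|\le C$ therefore exists. The remainder $u-\beta*m_1$ is a cubic polynomial on $J$, bounded by $C$. By linearity, it remains to represent each of the four monomials.

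Define the bounded operator $\mathcal{T}m=(\beta*m)|_J$ from $L^2(J')$ to the Sobolev space $W^{4,2}(J)$. Applied to densities, the construction above shows that the range of $\mathcal{T}$ and the cubics together span $W^{4,2}(J)$. The range thus has finite codimension, and hence is closed.

Suppose that a continuous functional annihilates the range. It defines a distribution $\omega$ supported in $J$. Take a smooth even $\chi\ne0$ supported in $[-\eta/4,\eta/4]$, and let $m=\chi*\chi*\omega\in L^2(J')$. Then
\[
0=\langle\omega,\beta*m\rangle=\|h*\chi*\omega\|_{L^2}^2 .
\]
The Fourier transforms of $h$ and $\chi$ are nonzero almost everywhere, so $\omega=0$. Smooth functions are dense in $W^{4,2}(J)$, so the functional is zero. Hence $\mathcal{T}$ is onto, and its range contains the monomials.
\end{proof}

\subsection*{Curvature: proof of Lemma~\ref{lem:curv}}

Let $E=\Sigma_\mu-\Sigma_\nu$, so that
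\[
E_{kk'}=\int K(x-c_k)K(x-c_{k'})\,d\sigma(x).
\]
Call a matrix $D_0$ a \emph{majorant} if $D_0\succeq0$ and $D_0\succeq E$. It suffices to find a majorant with diagonal entries at most $7C_1\tau$, since we can then take $D=D_0+\tau\Gamma$.

\medskip\noindent\textbf{Case (a).}
The measure $\sigma$ is carried by the centres. By \eqref{eq:pd} and \eqref{eq:kkt},
\[
\|h_d*\sigma\|_{L^2}^2=\int U\,d\sigma\le C\rho .
\]
On $\Omega=[-2,H+2]^d$, define $P(t)=\int\prod_l(t_l-x_l)_+\,d\sigma(x)$. For $s\le H+2$ we have $s_+=\sum_{j=1}^{H+2}j\,h(s-j)$. So $P$ is a fixed finite combination of translates of $h_d*\sigma$, and $\int_\Omega|P|\le C\sqrt\rho$.

The function $u=\sum_k\theta_kK(\cdot-c_k)$ is supported in $\Omega$. Integrating by parts twice in each variable gives
\[
u(x)^2=\int_\Omega\prod_l(t_l-x_l)_+\;\partial_1^2\cdots\partial_d^2(u^2)(t)\,dt .
\]
We integrate this against $\sigma$, and then apply Leibniz' rule and $|ab|\le(a^2+b^2)/2$:
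\[
\pvec^\T E\pvec=\int_\Omega P\;\partial_1^2\cdots\partial_d^2(u^2)
\le2^d\sum_{\alpha\in\{0,1,2\}^d}\int_\Omega|P|\,(\partial^\alpha u)^2 .
\]
The right side is a nonnegative quadratic form in $\pvec$, so its matrix is a majorant. The derivatives $\partial^\alpha K$ are bounded, so its diagonal entries are at most $C\sqrt\rho$. By \eqref{eq:tau} and condition (a), this is at most $7C_1\tau$.

\medskip\noindent\textbf{Case (b).}
We proceed in three steps.

\emph{Step 1: $|U(t)|\le C\rho$ for all $t$ within distance $\eta/2$ of $Q$.} This is the norming-set argument of scattered data approximation \cite{wendland}. Let $\kappa=\rho^{1/3}\ge n^{-1/3}$. Let $W$ be the cube of radius $M\kappa$ about $t$, where $M=M(d)\ge1$ is chosen below. If $M\kappa>\eta/2$, then $\rho\ge c$ and the claim follows from $|U|\le\|\sigma\|$. Otherwise, fineness implies that each point of $W$ is within $2\kappa$ of a centre in $W$.

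By scaling and equivalence of norms, a quadratic polynomial $q$ has Lipschitz constant at most $C(d)\max_W|q|/(M\kappa)$ on $W$. For $M\ge4C(d)$ it follows that
\[
\max_W|q|\le2\max_{c_k\in W}|q(c_k)| .
\]
Take $q$ to be the quadratic Taylor polynomial of $U$ at $t$. The second derivatives of $U$ are Lipschitz with constant $C\|\sigma\|$, so $|U-q|\le C\kappa^3=C\rho$ on $W$. With \eqref{eq:kkt}, we get $|U(t)|=|q(t)|\le C\rho$.

\emph{Step 2: $|E_{kk'}|\le\varepsilon:=C\rho$ for all $k,k'$.} Apply Lemma~\ref{lem:product} to each side of $Q$, and form the product measure $m$. On $Q$, which carries $\sigma$, we have $K(\cdot-c_k)K(\cdot-c_{k'})=K*m$. Therefore $E_{kk'}=\int U\,dm$, and Step 1 applies.

\emph{Step 3: from small entries to a majorant.} By Lemma~\ref{lem:factor}, the number $k_0$ of eigenvalues of $G_\mu$ above $\tau$ is at most $2N$. Hence
\[
E\preceq\Sigma_\mu\preceq Z+\tau\Gamma
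\]
for some $Z\succeq0$ of rank at most $k_0$. Let $\pi$ be a probability vector with positive entries, $\Pi=\operatorname{diag}(\pi)$, and $\widetilde E=\Pi^{1/2}E\Pi^{1/2}$.

The Frobenius norm of $\widetilde E$ is at most $\varepsilon$. So the positive parts of its $k_0$ largest eigenvalues add up to at most $\varepsilon\sqrt{k_0}$. By Weyl's inequality, its $(k_0+j)$th largest eigenvalue is at most the $j$th largest eigenvalue of $\tau\Pi^{1/2}\Gamma\Pi^{1/2}$, a matrix of trace at most $C_1\tau$. The positive part $\widetilde E_+$ therefore satisfies
\[
\tr\widetilde E_+\le\Lambda:=\varepsilon\sqrt{2N}+C_1\tau .
\]
Thus $D_0=\Pi^{-1/2}\widetilde E_+\Pi^{-1/2}$ is a majorant with $\sum_k\pi_k(D_0)_{kk}\le\Lambda$.

We pass from averages to the maximum by a separation argument, as in Pietsch factorization \cite{pisier}. The diagonals of majorants form a convex set. Suppose it is disjoint from $(-\infty,3\Lambda)^R$. Then some probability vector $\pi'$ has $\sum_k\pi'_k(D_0)_{kk}\ge3\Lambda$ for every majorant. Let $\pi$ be the average of $\pi'$ and the uniform vector. The construction above gives a majorant with $\sum_k\pi'_k(D_0)_{kk}\le2\Lambda$, which is a contradiction.

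So some majorant has all diagonal entries below $3\Lambda$. This is at most $7C_1\tau$ once $\varepsilon\sqrt{2N}\le C_1\tau$, for which it suffices that
\[
\tau\ge C\rho^{14/15}L^{(9d-7)/15}.
\]
By \eqref{eq:tau}, this follows from condition (b), because $(9d+8)/15\le2d$.

\medskip\noindent\textbf{Case (c).}
Here $U$ vanishes at all centres. By \eqref{eq:pd} we get $\sigma=0$, so $D_0=0$ is a majorant. \qed

\subsection*{Concentration: proof of Lemma~\ref{lem:split}}

Let $S=\Sigma_\nu+D$, which is nonrandom and positive definite. Set
\[
v_i=\bphi_i^\T S^{-1}\bg,\qquad z=DS^{-1}\bg .
\]
Then $\bg=\Sigma_\nu S^{-1}\bg+z=\En[\nu v\bphi]+z$. Since $\tau\bphi_i\bphi_i^\T\preceq\tau\Gamma\preceq S$, the numbers $q_i=\bphi_i^\T S^{-1}\bphi_i$ are at most $1/\tau$.

Fix a nonzero $a\in\mathbb{R}^R$, and put $q=a^\T S^{-1}a$ and $s_i=a^\T S^{-1}\bphi_i$. From $\Sigma_\mu\preceq S$ we get $\En[\mu s^2]\le q$. By Cauchy--Schwarz, $|s_i|\le\sqrt{q/\tau}$. The numbers $t_i=\pm s_i\sqrt{L/(Ynq)}$ thus satisfy
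\[
|t_i|\le\sqrt{L/(Yn\tau)}\le1/Y,\qquad Y\sum_i\mu_it_i^2\le L .
\]
By \eqref{eq:noise} and Markov's inequality, $\sum_it_i(y_i-\mu_i)$ exceeds $2L$ with probability at most $e^{-L}$. Hence
\begin{equation}\label{eq:linear}
|a^\T S^{-1}\bg|\le2\sqrt{YL\,a^\T S^{-1}a/n}
\end{equation}
with probability at least $1-2e^{-L}$.

Apply \eqref{eq:linear} to the $n$ vectors $\bphi_i$ and the $R$ columns of $D$. The total failure probability is at most $\delta$. Using $DS^{-1}D\preceq D$, the bound $n\tau\ge144\,YL$ and \eqref{eq:tau}, we obtain
\[
v_i^2\le\frac{4YLq_i}{n}\le\frac1{36},\qquad z_k^2\le\frac{4YLD_{kk}}{n}\le\frac{\rho^2w_o^2}{16}.
\]

It remains to bound $\En[\nu q]=\tr(S^{-1}\Sigma_\nu)$. Since $S\succeq A^\T(G_\nu+\tau I)A$, the operator $(G_\nu+\tau I)^{1/2}AS^{-1/2}$ is a contraction. So is its adjoint, which means that $AS^{-1}A^\T\preceq(G_\nu+\tau I)^{-1}$. By Lemma~\ref{lem:factor},
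\[
\tr(S^{-1}\Sigma_\nu)=\tr(AS^{-1}A^\T G_\nu)\le N .
\]
Hence $V\le4YLN/n$. \qed

\end{document}
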